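# Two Groups Make the Limit of Exact Alternating Partitioned Least Squares Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned least squares is a regression model in which the features are divided into groups and all weights in a group share one sign. Esposito, Cerrato and Locatelli proposed an alternating algorithm for it and proved that, with regularization, its accumulation points are partial optima. We study how far this guarantee can be strengthened when both constrained subproblems are solved exactly. If the problem is regularized or the design has full column rank, the loss, the group coefficients and the fitted values eventually converge linearly, at a computable rate. With one group and a nonzero first coefficient, the limiting loss is computable too. With two groups, the algorithm simulates a universal computer. We construct one rational data set of full column rank on which it is undecidable, given the starting point, whether the loss stays above 99% of that of the zero model or converges to the global optimum, which is below 1%. When the data are part of the input, the same holds for the uniform start and, with probability at least 0.99, for a random start. Hence no computable number of iterations is guaranteed to bring the loss close to its limit, although four convex problems suffice to find the optimum.

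**Keywords:** Least Squares, Alternating Minimization, Linear Convergence, Undecidability

## 1 Introduction

Alternating minimization is a standard way to fit models that are linear in each of two sets of parameters. Each step is a convex problem, and the loss never increases. The method may stop short of the global optimum, but a practitioner usually expects that enough iterations will at least reveal the value it is heading for.

The Partitioned Least Squares (PartitionedLS) model of Esposito, Cerrato and Locatelli [1] has this structure. Its features are divided into $K$ groups, such as the descriptors of the shape of a molecule and those of its interaction with water. Each group has a coefficient $\beta_k$, which nonnegative shares $\alpha_m$ distribute among its features. The problem is NP-hard, and the algorithm PartLS-opt of [1] solves it through $2^K$ convex problems. The algorithm PartLS-alt instead alternates between $\beta$ and $\alpha$. Theorem 2 of [1], based on the theory of biconvex optimization [2], shows that in the regularized case its iterates have accumulation points, all of them partial optima of equal value. It does not say whether the iterates converge, or how many iterations are needed.

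In this paper we answer both questions. The coefficients $\beta$ converge linearly, while the shares $\alpha$ need not converge. The number of iterations needed to approach the limiting loss has no computable bound, already for $K=2$. These results are unconditional. They concern the algorithm as stated in [1], run in exact arithmetic. The nonnegative least squares variant also suggested there is a different iteration (see Remark 1).

Linear convergence of descent methods on piecewise quadratic problems is usually derived from error bounds [3, 4]. Our upper bound adapts the familiar idea of treating the finitely many pieces separately. It needs no proximal term and no uniqueness in the $\alpha$-step.

Several negative results are known for related methods. Powell [5] showed that coordinate descent can cycle with three blocks, and Bolte and Pauwels [6] gave a smooth convex example of nonconvergence with two. The $k$-means method can take exponentially many iterations [7], and computing its output is PSPACE-complete [8]. That method has finitely many states, so its running time still has a computable bound.

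The closest work we know is by Boche, Pohl and Poor [9], who show that block Gauss–Seidel methods on computable continuous functions need not admit an effective stopping rule. We have much less freedom in choosing the objective, which must be the quartic polynomial of a regression problem with rational data. In our examples every step can be computed exactly and the limiting loss is one of two known rational numbers. What cannot be computed is which of the two.

Another line of work simulates machines by dynamical systems, including piecewise affine maps of the plane [10, 11]. From Minsky [12] and Conway [13] we borrow the encoding of a counter machine in the prime factors of one integer. The planar constructions do not apply directly, since we cannot prescribe the map and our orbits must converge. We store the integer in the logarithm of the distance to a partial optimum, and read it through a second-order term of the iteration.

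We provide the following results:

- eventual linear convergence of the loss, of $\beta$ and of the fitted values, for regularized or full-rank problems (Theorem 1);
- a formula for the limiting loss of such problems when $K=1$ and the first coefficient is nonzero (Theorem 2);
- a fixed instance with $K=2$ on which convergence to the global optimum from a given start is undecidable, and on which $\alpha$ can fail to converge (Theorem 3);
- an extension to uniform and random starts, with the instance as input, which rules out any computable iteration bound (Theorem 4 and Corollary 1).

## 2 Model description

We follow the notation of [1], summarized in Table 1.

**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $X,\ y$ | the $N\times M$ design matrix and the vector of labels |
| $k[m]$ | the group, among $1,\dots,K$, that contains feature $m$ |
| $P$ | the $M\times K$ matrix with $P_{m,k}=1$ if $k=k[m]$, and $0$ otherwise |
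| $P\circ\alpha$ | the matrix $P$ with row $m$ multiplied by $\alpha_m$ |
| $w=(P\circ\alpha)\beta$ | the feature weights, $w_m=\alpha_m\beta_{k[m]}$ |
| $\eta\ge 0$ | the regularization parameter |
| $p^\star$ | the optimal value |

**Definition 1.** The PartitionedLS problem is
$$
\text{minimize}_{\alpha,\beta}\quad F(\alpha,\beta)=\|X(P\circ\alpha)\beta-y\|^2+\eta\|\beta\|^2
\qquad\text{s.t.}\quad \alpha\succeq0,\quad P^\top\alpha=\mathbf 1 .
$$

Since $\beta=P^\top w$, the objective is also a convex quadratic function of the weights,
$$
F(w)=\|Xw-y\|^2+\eta\|P^\top w\|^2 .
$$
A vector $w$ is feasible when no group contains weights of opposite signs. The zero model has loss $\|y\|^2$. A feasible pair $(\alpha,\beta)$ is a *partial optimum* if each block minimizes $F$ when the other is fixed.

Throughout the paper we assume that **$\eta>0$ or $X$ has full column rank**. Then $F(\alpha,\cdot)$ is strictly convex for every feasible $\alpha$.

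## 3 Algorithms

### 3.1 The alternating approach

Starting from a feasible $\alpha^0$, PartLS-alt [1, Algorithm 1] performs for $t=1,2,\dots$ a *$\beta$-step* and an *$\alpha$-step*:
$$
\beta^t=\arg\min_\beta F(\alpha^{t-1},\beta),\qquad
\alpha^t\in\arg\min\{F(\alpha,\beta^t):\alpha\succeq0,\ P^\top\alpha=\mathbf 1\}.
$$
We write $w^t=(P\circ\alpha^t)\beta^t$ and $F_t=F(w^t)$. The values $F_t\le\|y\|^2$ are nonincreasing, and we denote their limit by $F_\infty$.

**Remark 1.** For numerical stability, Section 3.3 of [1] suggests dropping the constraint $P^\top\alpha=\mathbf 1$ from the $\alpha$-step and normalizing afterwards. The modified step minimizes over the whole cone determined by the signs of $\beta^t$, so it can produce at most $3^K$ different losses. Our lower bounds do not apply to this variant.

### 3.2 Rate of convergence

**Theorem 1.** *There is $\varrho\in(0,1)$, depending only on $X,P,\eta$ and computable from them when they are rational, with the following property. For every run of PartLS-alt there is $t_0$ such that*
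$$
F_{t+1}-F_\infty\le\varrho\,(F_t-F_\infty)\qquad\text{for all }t\ge t_0 .
$$
*The sequences $\beta^t$ and $Xw^t$ converge with error $O(\varrho^{t/2})$, and every accumulation point of $(\alpha^t,\beta^t)$ is a partial optimum.*

*Proof.* Let $A=X^\top X+\eta PP^\top$. Let $a_1$ be its largest eigenvalue, and $a_2$ the smallest nonzero eigenvalue among all its principal submatrices. Fix $t$, and put
$$
Y=P\circ\alpha^t,\qquad g=\tfrac12\nabla F(w^t),\qquad \gamma=Y^\top g .
$$
The columns of $Y$ are orthogonal and have norm at most one. The next $\beta$-step therefore gives
$$
F_t-F_{t+1}\ge\gamma^\top(Y^\top AY)^{-1}\gamma\ge\|\gamma\|^2/a_1 .
$$

Let $I$ be the support of $w^t$. By optimality of $\alpha^t$, the entries $g_m$ with $m\in I$ are constant within each group. Thus $g_m=\gamma_{k[m]}$ on $I$, and $\|g_I\|^2\le M\|\gamma\|^2$. Let $F^I$ be the minimum of $F$ over all vectors supported in $I$, without sign constraints. Writing $+$ for the pseudoinverse, we obtain
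$$
0\le F_t-F^I=g_I^\top A_{II}^{+}\,g_I\le C\,(F_t-F_{t+1})
$$
for any rational $C>Ma_1/a_2$. The right side tends to zero, and there are finitely many numbers $F^I$. Hence $F^I=F_\infty$ for all large $t$. This proves the first claim with $\varrho=1-1/C$.

Each of the two steps moves from a point $w$ to a minimizer $w'$ of $F$ over a convex set containing $w$. Therefore
$$
F(w)-F(w')\ge\|X(w-w')\|^2+\eta\|P^\top(w-w')\|^2 .
$$
Under our standing assumption, the increments of $Xw^t$ and $\beta^t$ are then $O(\varrho^{t/2})$, and summing them proves the second claim. Finally, optimality of $\alpha^t$ for $\beta^t$ passes to accumulation points by continuity, and $\gamma\to0$ gives optimality in $\beta$. ∎

### 3.3 A single group

**Lemma 1.** *Let $(\alpha,\beta)$ be a partial optimum, and let $(\alpha',\beta')$ be feasible. Suppose that for every $k$ either $\beta'_k=0$ or $\beta_k\beta'_k>0$. Then $F(\alpha,\beta)\le F(\alpha',\beta')$.*

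*Proof.* Let $w,w'$ be the two weight vectors, let $g=\nabla F(w)$, and let $\langle\cdot,\cdot\rangle_k$ be the inner product restricted to group $k$. Optimality of $\beta$ gives $\langle g,\alpha\rangle_k=0$. Optimality of $\alpha$ then gives $\beta_k\langle g,\alpha'\rangle_k\ge0$, and so $\beta'_k\langle g,\alpha'\rangle_k\ge0$. Summing over $k$ yields $\langle g,w'-w\rangle\ge0$. The claim follows by convexity. ∎

**Theorem 2.** *If $K=1$ and $\beta^1\ne0$, then $F_\infty=\min\{F(w):\beta^1w\succeq0\}$. In particular, for rational data and start, $F_\infty$ is computable and the equality $F_\infty=p^\star$ is decidable.*

*Proof.* Since $\beta^1\neq0$, we have $F_t\le F_1<\|y\|^2$. This forces $\beta^t\langle X\alpha^t,y\rangle>0$. As $\beta^{t+1}$ has the sign of $\langle X\alpha^t,y\rangle$, the sign of $\beta^t$ never changes. Its limit is nonzero because $F_\infty<\|y\|^2$. Lemma 1, applied at an accumulation point, gives the formula. Both $F_\infty$ and $p^\star$ are then obtained from rational convex quadratic programs. ∎

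## 4 Complexity

We now show that with two groups neither $F_\infty$ nor a bound on $t_0$ can be computed. The reduction is from the halting problem.

### 4.1 Counter machines

We recall Minsky's theorem [12]. There is a fixed program with two counters, using increments, zero tests and decrements of positive counters, for which the set
$$
H=\{n:\text{the program halts when started with counters }(n,0)\}
$$
is undecidable.

Represent counters $(n_1,n_2)$ by any integer $s=2^{n_1}3^{n_2}5^{n_3}$. An increment multiplies $s$ by $10$ or $15$, and a decrement by $25/2$ or $25/3$. A test multiplies $s$ by $5$ and branches on divisibility by $2$ or $3$. Every non-halting line $q$ of the program thus acts as
$$
(q,s)\longmapsto\big(\mathrm{next}(q,\,s\bmod 6),\ \chi_q\,s\big),\qquad \chi_q\in\{5,\ 10,\ 15,\ 25/2,\ 25/3\}. \tag{1}
$$
We assume that there is one halting line, different from the first line $q_0$. For every $n_3\ge0$, the run from $(q_0,2^n5^{n_3})$ produces increasing integers $s$, and it halts if and only if $n\in H$.

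### 4.2 Reformulation as a map of the plane

We first note that we may design the objective directly, without reference to data.

**Lemma 2.** *Let $\Phi(w)=(w-w^\circ)^\top Q(w-w^\circ)$, where $Q$ is rational and positive definite and $w^\circ$ is rational and feasible. For every rational $\eta\ge0$ one can compute rational $X$, $y$ and $\lambda>0$ such that $X$ has full column rank, $F=\lambda\Phi+p^\star$, and $0\le p^\star\le\lambda$.*

*Proof.* For large $\lambda$, the matrix $Q_\lambda=Q-(\eta/\lambda)PP^\top$ is positive definite. Every positive rational is a sum of rational squares, so an $LDL^\top$ factorization gives a rational $X_0$ with $X_0^\top X_0=\lambda Q_\lambda/2$. Let $X$ consist of $X_0$ stacked on $-X_0$, and let $y=XQ_\lambda^{-1}Qw^\circ$.

Then $F$ and $\lambda\Phi$ have the same quadratic and linear parts. Their difference is $p^\star$, because $w^\circ$ is feasible. Evaluating at $w=0$ gives
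$$
p^\star/\lambda=w^{\circ\top}(QQ_\lambda^{-1}Q-Q)\,w^\circ,
$$
which tends to $0$ as $\lambda$ grows. ∎

These data are centered. An intercept, added as a singleton group as in [1], would receive coefficient zero in every iteration.

From now on $K=2$. We identify symmetric matrices with their quadratic forms and put $e=(0,1)^\top$. Near $\beta=(0,1)$ we use the coordinates
$$
x(\beta)=(\beta_1/\beta_2,\ 1-1/\beta_2)^\top .
$$

A *cell* is a set $\{x:x_1>0,\ x_2/x_1\in I\}$, where $I$ is a compact interval. Let $\mathcal C_1,\dots,\mathcal C_J$ be disjoint cells, in order of increasing slope. Choose rational slopes $\xi_j$ strictly between $\mathcal C_j$ and $\mathcal C_{j+1}$, and set $\ell_j=\sum_{i<j}(\xi_i,-1)^\top$. Since $\langle\ell_{i+1}-\ell_i,v\rangle=\xi_iv_1-v_2$, there is $\gamma_0>0$ such that
$$
\langle\ell_i-\ell_j,v\rangle\ge\gamma_0v_1\qquad\text{for all }v\in\mathcal C_j\text{ and }i\ne j. \tag{2}
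$$

Let $\varepsilon>0$ and $r\in(0,1]$ be rational. To each cell we attach a *mode*, consisting of two rational forms. The first is
$$
G_j(v)=\|v+\varepsilon v_1\ell_j\|^2+\varepsilon_jv_1^2,\qquad \varepsilon_j\in[\varepsilon^2,2\varepsilon^2]\cap\mathbb Q,
$$
which tends to the identity as $\varepsilon\to0$. The second is any rational positive semidefinite $R_j$ with $R_j(e)=r$. Completing the square, we write
$$
R_j(v)=r(v_2-\pi_jv_1)^2+r_jv_1^2,\qquad r_j\ge0 .
$$
With $S_j=(G_j+R_j)^{-1}R_j$, the *map of the mode* is
$$
T_j(x)=S_jx-\frac{x^\top G_jS_jx}{1-e^\top S_jx}\,(G_j+R_j)^{-1}e. \tag{3}
$$

We now define an objective on which PartLS-alt applies $T_j$ in cell $\mathcal C_j$. The first group has weights $u_1,\dots,u_J,u_{\rm out}$. The second has weights $z_{\rm ref}$, $z_0$, and $z_j$ for each $j$ with $r_j>0$. Put
$$
\mu_i=z_i-z_{\rm ref},\qquad \delta=\beta_2-1,\qquad v=\Big(\sum_{j=1}^Ju_j,\ \delta\Big)^\top .
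$$
The $\mu_i$ and $\delta$ are affine coordinates for the weights of the second group. Let
$$
\begin{aligned}
\Phi={}&\Big\|v+\varepsilon\sum_ju_j\ell_j\Big\|^2+\sum_j\varepsilon_ju_j^2+(u_{\rm out}+15)^2\\
&+r\Big(\delta-\sum_j\pi_ju_j-\mu_0\Big)^2+\sum_{j:\,r_j>0}r_j(u_j-\mu_j)^2 .
\end{aligned} \tag{4}
$$
This sum of squares vanishes at exactly one point $w^\circ$, where $u_{\rm out}=-15$ and all of $u_j,\mu_i,\delta$ are zero. That point is feasible and has $\beta=(-15,1)$. Hence Lemma 2 applies. Note also that $\Phi(0)=226+r\le227$.

**Lemma 3.** *Let $\varepsilon$ be small enough, in terms of the cells and the vectors $\ell_j$ only. For any choice of modes there is a neighborhood of the origin such that the following holds whenever $x=x(\beta)$ lies in it.*

*(a) If $x\in\mathcal C_j$, the $\alpha$-step at $\beta$ assigns the whole first group to $u_j$, so that $\Phi\ge225$. The next $\beta$-step returns $\beta'$ with $x(\beta')=T_j(x)$.*

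*(b) If $x_1<0$, all later iterates have $\beta_1<0<\beta_2$, and $\Phi$ tends to $0$.*

*Proof.* In the $\alpha$-step, $\delta$ is fixed and $|u_j|\le|\beta_1|$. The second line of (4) vanishes for
$$
\mu_0=\delta-\sum_j\pi_ju_j,\qquad \mu_j=u_j .
$$
When $x$ is small, these values correspond to nearly equal positive weights $z$, so they are feasible. The $\alpha$-step therefore minimizes the first line of (4) over the first group and sets $\mu$ in this way.

(a) Consider the vertex $u_j=\beta_1>0$, at which $v=\beta_2x\in\mathcal C_j$. For $i\ne j$, half the difference between the partial derivatives of the first line in $u_i$ and in $u_j$ is
$$
\varepsilon\langle v,\ell_i-\ell_j\rangle+\varepsilon^2\beta_1\langle\ell_j,\ell_i-\ell_j\rangle-\varepsilon_j\beta_1\ \ge\ \beta_1\big(\gamma_0\varepsilon-O(\varepsilon^2)\big)>0,
$$
by (2). The partial derivative in $u_{\rm out}$ is $30$, while the one in $u_j$ is $O(\|x\|)$. So $u_j$ has the smallest partial derivative, and the vertex is optimal.

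In the next $\beta$-step, choosing $\beta'$ multiplies $\mu$ by $\beta_2'/\beta_2$. Drop the index $j$ and put $v'=(\beta_1',\beta_2'-1)^\top$. The objective of the step is
$$
G(v')+R(v'-\beta_2'x)+225,\qquad\text{where }\beta_2'=1+e^\top v' .
$$
At $v'=\beta_2'x'$, half its gradient is $\beta_2'$ times
$$
Gx'+R(x'-x)-e\,x^\top R(x'-x).
$$
Substitute $x'=Sx-\tau(G+R)^{-1}e$. Since $R(I-S)=GS$, the last expression becomes
$$
\big(-\tau+x^\top GSx+\tau\,e^\top Sx\big)\,e,
$$
which vanishes for the coefficient $\tau$ in (3). The point $x'=T_j(x)$ is small, so it corresponds to a vector $\beta'$, with $\beta_2'=1/(1-x_2')$. By strict convexity, this $\beta'$ is the minimizer.

(b) Now $\beta_1<0$, so a vertex is optimal when it has the largest partial derivative. At the vertex $u_{\rm out}=\beta_1$, the partial derivative in $u_{\rm out}$ is $30+2\beta_1$ and the others are $O(\|x\|)$. The $\alpha$-step therefore selects this vertex.

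The next $\beta$-step may choose $(-15,\beta_2)$, where $\Phi=\delta^2$. All later iterates and their accumulation points thus lie in the corresponding sublevel set of $\Phi$. If $x$ is small, that set is so close to $w^\circ$ that $\beta_1<0<\beta_2$ throughout it. By Theorem 1 and Lemma 1, the limiting value is at most $\Phi(w^\circ)=0$. ∎

### 4.3 Choice of cells and modes

We will represent a configuration $(q,s)$ by a point whose direction identifies $q$ and whose norm is of order $2^{-s}$. The quadratic term of (3) perturbs the direction by an angle of order $2^{-s}$. A *loop mode* multiplies this angle by $2^d$ in each iteration, so the point leaves the cell after about $s/d$ iterations. Meanwhile its norm shrinks geometrically, which multiplies $s$ by a constant. The angle at which it leaves reveals $s\bmod d$. Three *jump modes* then carry it to the next line and correct its norm.

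We first fix all the cells, using ideal modes in which $G=I$. We then pass to rational modes of the form required in Section 4.2. Write
$$
f(\varphi)=(\cos\varphi,\sin\varphi)^\top,\qquad f^\perp(\varphi)=(\sin\varphi,-\cos\varphi)^\top,\qquad \rho(a)=\frac{a}{1-a} .
$$

**Ideal loop modes.** Take a large integer $N_0$, and let $r=\rho(2^{-N_0})$. For each non-halting line $q$, choose a multiple $d_q$ of $6$ with
$$
\frac{N_0}{\chi_q-1}<d_q<\frac{N_0}{\chi_q-2},
$$
and put
$$
\kappa_q=2^{-(\chi_q-1)d_q},\qquad \nu_q=2^{-(\chi_q-2)d_q}=2^{d_q}\kappa_q .
$$
These numbers are rational, and $\rho(\kappa_q)<r<\rho(\nu_q)$. Define $\varphi_q\in(0,\pi/2)$ by
$$
\tan^2\varphi_q=\frac{\rho(\nu_q)-r}{r-\rho(\kappa_q)} .
$$
The right side is strictly decreasing in $d_q$, and the number of admissible $d_q$ tends to infinity with $N_0$. We can therefore make the angles $\varphi_q$ distinct.

Let $\bar R_q$ have eigenvectors $f(\varphi_q)$ and $f^\perp(\varphi_q)$, with eigenvalues $\rho(\kappa_q)$ and $\rho(\nu_q)$. The choice of $\varphi_q$ gives $\bar R_q(e)=r$. The matrix $(I+\bar R_q)^{-1}\bar R_q$ has the same eigenvectors, with eigenvalues $\kappa_q$ and $\nu_q$.

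Choose two further distinct angles in $(0,\pi/2)$ with rational tangents: $\varphi_{\rm halt}$ for the halting line, and $\varphi_{\rm start}$.

**Ideal jump modes.** The jump toward an angle $\varphi\in(0,\pi)$ has $R=r\,f(\varphi)f(\varphi)^\top/\sin^2\varphi$. Thus $R(e)=r$ and
$$
S=\sigma(\varphi)f(\varphi)f(\varphi)^\top,\qquad\text{where }\sigma(\varphi)=\frac{r}{r+\sin^2\varphi}.
$$
We will need the positive constants
$$
c_q=\frac{\cos\varphi_q}{\sigma(\varphi_q)},\qquad
\bar c_q=c_q+\frac{\kappa_q(1-\nu_q)\cos\varphi_q}{\nu_q-\kappa_q^2},
$$
the first for every line and the second for non-halting lines.

**Loop and exit cells.** Let $E$ be a common multiple of the $d_q$, and set $Z_{q,i}=\bar c_q2^{-E-i}$. For a non-halting line $q$, consider the rays through $f(\varphi_q)+\zeta f^\perp(\varphi_q)$.

- The *loop cell* of $q$ consists of the rays with $|\zeta|\le1.2\,Z_{q,d_q}$.
- For $0\le i<d_q$, the *exit cell* $(q,i)$ consists of those with $0.8\,Z_{q,i}\le\zeta\le1.2\,Z_{q,i}$.

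The cells of one line are disjoint, since $Z_{q,i+1}=Z_{q,i}/2$. Fix $E$ so large that all these cells are disjoint, lie in the open positive quadrant, and avoid $\varphi_{\rm halt}$ and $\varphi_{\rm start}$. We also require $Z_{q,0}\cot\varphi_q\le1/4$.

**Transitions.** Choose $\psi_0\in(0,\pi/4)$ such that all cells and angles introduced so far lie strictly between the angles $\psi_0$ and $\pi/2-\psi_0$. Fix an exit cell $(q,i)$, and let $q'=\mathrm{next}(q,\,i\bmod6)$. From this cell we will jump toward $\pi/2-\psi$, then toward $\psi$, and then toward $\varphi_{q'}$, for a suitable $\psi\in(0,\psi_0)$.

The linear parts of these three ideal jumps send $f(\varphi_q)+\zeta f^\perp(\varphi_q)$ to
$$
\Gamma(\psi)\Big(1-\omega(\psi)\frac{\zeta}{Z_{q,i}}\Big)f(\varphi_{q'}), \tag{5}
$$
where
$$
\begin{aligned}
\Gamma(\psi)&=\sigma(\tfrac\pi2-\psi)\,\sigma(\psi)\,\sigma(\varphi_{q'})\,\sin(\varphi_q+\psi)\,\sin(2\psi)\,\cos(\varphi_{q'}-\psi),\\
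\omega(\psi)&=Z_{q,i}\cot(\varphi_q+\psi)\in(0,\tfrac14].
\end{aligned}
$$
The function $\Gamma(1-\omega)$ is positive and continuous, and tends to $0$ with $\psi$. Fix a sufficiently large common multiple $D$ of the $d_q$. By the intermediate value theorem, each $(q,i)$ then has an angle $\psi\in(0,\psi_0)$ with
$$
\Gamma(\psi)\big(1-\omega(\psi)\big)=2^{-(\chi_q-1)(i+D+E)} .
$$
For this angle, and for all $A\in[0.9,1.1]$ and $\theta\in[0.99,1.01]$,
$$
2^{(\chi_q-1)(i+D+E)}\,\Gamma(\psi)\,A\big(1-\omega(\psi)A\theta\big)\in(0.9,\,1.1). \tag{6}
$$
Indeed, the expression equals $A(1-\omega A\theta)/(1-\omega)$. It increases with $A$, because $2\omega A\theta<1$. It exceeds $0.9$ at $A=0.9$, where $A\theta<1$, and it is below $1.1$ at $A=1.1$, where $A\theta>1$. Condition (6) will prevent errors in the norm from accumulating.

By compactness, (6) survives small changes of $\psi$. We may thus take the angles $\psi=\psi_{q,i}$ to be distinct and to have rational tangents. Place a small cell around each of
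$$
\psi_{q,i},\qquad \pi/2-\psi_{q,i},\qquad \varphi_{\rm halt},\qquad \varphi_{\rm start},
$$
containing that angle in its interior, so that all cells remain disjoint. Table 2 assigns the modes.

**Table 2.** Cells and their modes

| Cell | Mode |
|---|---|
| loop cell of $q$ | loop mode of $q$ |
| exit cell $(q,i)$ | jump toward $\pi/2-\psi_{q,i}$ |
| around $\pi/2-\psi_{q,i}$ | jump toward $\psi_{q,i}$ |
| around $\psi_{q,i}$ | jump toward $\varphi_{q'}$ |
| around $\varphi_{\rm start}$ | jump toward $\varphi_{q_0}$ |
| around $\varphi_{\rm halt}$ | jump toward a fixed angle in $(\pi/2,\ \pi/2+\varphi_{\rm halt})$ with rational tangent |

**Rational modes.** The cells, and hence the vectors $\ell_j$, are now fixed. We define the actual modes for each small rational $\varepsilon$.

If $j$ is the loop cell of $q$, then $G_j=U^\top U$ with
$$
U=\begin{pmatrix}U_{11}&0\\ \varepsilon\ell_{j2}&1\end{pmatrix},\qquad U_{11}^2=(1+\varepsilon\ell_{j1})^2+\varepsilon_j,\quad U_{11}>0 .
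$$
Set $R_j=U^\top\bar R_qU$. As $Ue=e$, we have $R_j(e)=r$.

The diagonal of $\bar R_q$ is rational, and its off-diagonal entry has square
$$
\Delta=(r-\rho(\kappa_q))(\rho(\nu_q)-r),
$$
a positive rational. Squares of rationals are dense in the positive reals, so we can choose a rational $\varepsilon_j\in[\varepsilon^2,2\varepsilon^2]$ for which $U_{11}^2\Delta$ is such a square. Then $R_j$ is rational.

The vectors
$$
f_q=U^{-1}f(\varphi_q),\qquad f_q^\perp=U^{-1}f^\perp(\varphi_q)
$$
are $G_j$-orthonormal eigenvectors of $S_j$, with eigenvalues exactly $\kappa_q$ and $\nu_q$. The line spanned by $f_q$ is rational, being an eigenspace of a rational matrix for a rational eigenvalue. For the halting line, put $f_q=f(\varphi_q)$ and $f_q^\perp=f^\perp(\varphi_q)$.

If $j$ is a jump, its *target* $f$ is $f_q$ when it points toward a program line $q$. Otherwise the target is $f(\varphi)$, for the angle $\varphi$ in Table 2. Set $\varepsilon_j=\varepsilon^2$ and
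$$
R_j=r\,\frac{G_jff^\top G_j}{(e^\top G_jf)^2}.
$$
This matrix is rational because $f$ spans a rational line, and $R_j(e)=r$. Moreover $S_j=\sigma_jff^\top G_j$ for a scalar $\sigma_j>0$, so the range of $S_j$ is exactly the line spanned by $f$.

As $\varepsilon\to0$, all these matrices, vectors and scalars tend to their ideal counterparts.

### 4.4 Simulation of the program

**Definition 2.** A point $x=af_q+bf_q^\perp$ *encodes* $(q,s)$ if
$$
0.9<2^{s-D}a<1.1\qquad\text{and}\qquad 0.99<\frac{b}{c_qa^2}<1.01 .
$$

Let $T$ be the map that equals $T_j$ on $\mathcal C_j$.

**Lemma 4.** *There are $\varepsilon^\ast>0$ and $s^\ast$ such that the following holds for all rational $\varepsilon\in(0,\varepsilon^\ast)$ and all integers $s\ge s^\ast$.*

*(a) If $x$ encodes $(q,s)$ and $q$ is not halting, the orbit of $x$ under $T$ stays in the cells until it reaches a point that encodes the successor (1) of $(q,s)$.*

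*(b) If $x$ encodes $(q,s)$ and $q$ is halting, then $x$ lies in a cell and $T(x)$ has negative first coordinate.*

*(c) For fixed $\varepsilon$, one can compute from $s$ a rational point $x$ in the start cell such that $T(x)$ encodes $(q_0,s)$.*

*All points involved have norm $O(2^{-s})$.*

*Proof.* Below, $o(1)$ denotes a quantity that tends to zero as $(\varepsilon,s)\to(0,\infty)$, uniformly in the point and in the number of iterations. The constants in $O(\cdot)$ are uniform in the same sense.

*Jumps.* For a jump with target $f$, put $a=\sigma_jf^\top G_jx$. Then $S_jx=af$ and $x^\top G_jS_jx=a^2/\sigma_j$, so
$$
T_j(x)=af-\frac{a^2}{\sigma_j}\big(1+O(a)\big)(G_j+R_j)^{-1}e. \tag{7}
$$
Suppose that $f=f_q$. Then $(G_j+R_j)^{-1}e$ tends to $e-\sigma(\varphi_q)\sin\varphi_q\,f(\varphi_q)$, whose component along $f^\perp(\varphi_q)$ is $-\cos\varphi_q$. For $0<a=o(1)$ this gives
$$
T_j(x)=a'f_q+b'f_q^\perp,\qquad a'=a\,(1+o(1)),\qquad b'=(c_q+o(1))\,a'^2. \tag{8}
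$$

For (c), choose a rational $x$ on the ray of angle $\varphi_{\rm start}$ with $2^{s-D}a\in(0.95,1.05)$, and apply (8). Such a point exists because $\langle f(\varphi_{q_0}),f(\varphi_{\rm start})\rangle>0$.

For (b), the angle of $x$ is $\varphi_{\rm halt}+o(1)$, so $x$ lies in the halting cell. The target $f$ of that cell makes an acute angle with $f(\varphi_{\rm halt})$, so $a>0$ in (7). Thus $T(x)=a(f+o(1))$, and the first coordinate of $f$ is negative.

*The loop.* For (a), we drop the index $q$ from the constants. Write $x=a_0f_q+b_0f_q^\perp$, and put
$$
A=2^{s-D}a_0,\qquad i=s\bmod d,\qquad h^\ast=\frac{s-i-D-E}{d}.
$$
The number $h^\ast$ is an integer and tends to infinity with $s$. We show that the orbit stays in the loop cell before step $h^\ast$, and is in the exit cell $(q,i)$ at that step.

Write $x^{(h)}=a_hf_q+b_hf_q^\perp$ for the $h$-th point of the orbit. In the loop mode,
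$$
(G+R)^{-1}=(I-S)G^{-1},\qquad G^{-1}=f_qf_q^\top+f_q^\perp f_q^{\perp\top}.
$$
Hence (3) reads
$$
\begin{aligned}
a_{h+1}&=\kappa a_h-(1-\kappa)(e^\top f_q)\,\tau_h,\\
b_{h+1}&=\nu b_h-(1-\nu)(e^\top f_q^\perp)\,\tau_h,
\end{aligned}
\qquad\quad
\tau_h=\frac{\kappa a_h^2+\nu b_h^2}{1-e^\top Sx^{(h)}},
$$
where $e^\top f_q^\perp=-\cos\varphi+o(1)$.

Let $0\le h\le h^\ast$, and assume inductively that $x^{(l)}$ lies in the loop cell for all $l<h$. For those $l$ we have $a_l>0$ and $b_l=O(a_l)$, so $a_{l+1}=\kappa a_l(1+O(a_l))$. In particular the $a_l$ decrease at least by half at each step, and their sum is $O(a_0)$. It follows that
$$
a_l=\kappa^la_0\,(1+o(1))\qquad(l\le h). \tag{9}
$$

The second recurrence gives
$$
\nu^{-h}b_h=b_0+(1-\nu)(\cos\varphi+o(1))\sum_{l<h}\nu^{-l-1}\tau_l .
$$
Since $\tau_l=O(\kappa^{2l}a_0^2)$ and $\kappa^2<\nu$, the same formula at earlier steps gives $b_l=O(\nu^la_0^2)$. The terms $\nu b_l^2$ in $\tau_l$ therefore contribute only $O(a_0^4)$ to the sum. By (9), the terms $\kappa a_l^2$ form a geometric series up to a factor $1+o(1)$. Using the definition of $\bar c$, we obtain
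$$
b_h=\theta_h\,\bar c\,\nu^ha_0^2,\qquad
\theta_h=\frac{b_0/a_0^2+(\bar c-c)\big(1-(\kappa^2/\nu)^h\big)}{\bar c}+o(1).
$$
Definition 2 implies $0<\theta_h\le1.01+o(1)$. For $h=h^\ast$ it also implies $\theta_h=\theta+o(1)$ for some $\theta\in[0.99,1.01]$.

Dividing by (9) and using $\nu/\kappa=2^d$, we find
$$
\frac{b_h}{a_h}=A\,\theta_h\,Z_{q,i}\,2^{-d(h^\ast-h)}\,(1+o(1)).
$$
The coordinate $\zeta$ that defines the cells differs from this ratio by $o(1)$.

If $h<h^\ast$, then $|\zeta|\le1.111\,Z_{q,d}+o(1)$. So $x^{(h)}$ lies in the loop cell, and the induction continues.

If $h=h^\ast$, then $\zeta=A\theta Z_{q,i}+o(1)$ with $A\theta\in[0.891,1.111]$. So $x^{(h^\ast)}$ lies in the exit cell $(q,i)$. At this step (9) gives
$$
a_{h^\ast}=A\,2^{D-\chi s}\,2^{(\chi-1)(i+D+E)}\,(1+o(1)).
$$

*The transition.* By (7), the next two points have angles $\pi/2-\psi_{q,i}+o(1)$ and $\psi_{q,i}+o(1)$, so they lie in the intended cells. The third jump has target $f_{q'}$. Here $q'=\mathrm{next}(q,\,s\bmod6)$, because $6$ divides $d$. By (5) and (8), it produces a point $a'f_{q'}+b'f_{q'}^\perp$ with
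$$
a'=a_{h^\ast}\,\Gamma\,(1-\omega A\theta)\,(1+o(1)),\qquad b'=(c_{q'}+o(1))\,a'^2 .
$$
Thus $2^{\chi s-D}a'$ differs by $o(1)$ from the expression in (6), which ranges over a compact subset of $(0.9,1.1)$. The point therefore encodes $(q',\chi s)$.

The norm bound follows from (9) and the boundedness of the jump matrices. ∎

### 4.5 Undecidability

**Theorem 3.** *For every rational $\eta\ge0$ there is a rational PartitionedLS instance with $K=2$, a design of full column rank, and $p^\star\le0.01\|y\|^2$, together with a computable sequence of rational feasible starts $\alpha^0(n)$, with the following properties. In the run of PartLS-alt from $\alpha^0(n)$ every subproblem has a unique solution, and:*

*(i) if $n\notin H$, then $F_t\ge0.99\|y\|^2$ for all $t$, and $\alpha^t$ does not converge;*

*(ii) if $n\in H$, then $F_t\to p^\star$.*

*In particular, on this instance it is undecidable whether the loss from a given rational start converges to $p^\star$.*

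*Proof.* Take the cells of Section 4.3, and fix a rational $\varepsilon$ small enough for Lemmas 3 and 4. This fixes the modes and the objective (4). Obtain the data from Lemma 2. Then
$$
\|y\|^2=\lambda\Phi(0)+p^\star,\qquad 226\le\Phi(0)\le227,\qquad 0\le p^\star\le\lambda .
$$
Hence $p^\star\le0.01\|y\|^2$. Also, $\Phi\ge225$ implies $F\ge\frac{225}{227}\|y\|^2>0.99\|y\|^2$.

Fix $n_3$ so large that, for all $s\ge5^{n_3}$, Lemma 4 applies and all its points lie in the neighborhood of Lemma 3. Given $n$, take the point $x$ of Lemma 4(c) for $s=2^n5^{n_3}$. Let $\alpha^0(n)$ be the result of the $\alpha$-step at the corresponding $\beta$. It is rational and computable, and by Lemma 3(a) the point $x(\beta^1)$ encodes $(q_0,s)$.

Since $s$ increases along the run of the program, Lemmas 3(a) and 4(a) apply repeatedly. The points $x(\beta^t)$ pass through encodings of all its successive configurations.

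If $n\notin H$, these points remain in the cells forever, so $\Phi\ge225$ forever. Both loop cells and exit cells are visited infinitely often. They correspond to different vertices for the shares of the first group, so $\alpha^t$ does not converge.

If $n\in H$, Lemmas 4(b) and 3(b) give $F_t\to p^\star$.

In both cases no entry of $\beta^t$ is ever zero. Together with full column rank, this makes every subproblem strictly convex. ∎

The starts in Theorem 3 are specially chosen, whereas in [1] the algorithm is initialized at random. We now move the input $n$ into the data. The *uniform start* gives equal shares to the features of each group. The *random start* draws independent uniform numbers in $[0,1]$ and normalizes them within each group.

**Theorem 4.** *Fix a rational $\eta\ge0$. Given $n$, one can compute a rational instance with $K=2$, a design of full column rank, and $p^\star\le0.01\|y\|^2$, on which the run from the uniform start has unique subproblem solutions and satisfies (i) and (ii). The run from the random start has the same properties with probability at least $0.99$.*

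*Proof.* Consider the objective $\Phi$ of Theorem 3, with its $M$ features. For feasible $\alpha$ and $V_1,V_2\ge0$, let $\beta(\alpha,V)$ minimize
$$
\Phi\big((P\circ\alpha)\beta\big)+V_1\beta_1^2+V_2\beta_2^2 .
$$
This is a continuous rational function of $(\alpha,V)$. Call $(\alpha,V)$ *good* if $x(\beta(\alpha,V))$ encodes $(q_0,2^n5^{n_3})$. This is an open condition, and $(\alpha^0(n),0)$ is good.

Hence there are a strictly positive rational feasible $\bar\alpha$ and a rational $\vartheta>0$ such that all pairs with
$$
\|\alpha-\bar\alpha\|_\infty\le\vartheta,\qquad \|V\|_\infty\le\vartheta
$$
are good. The constants in Definition 2 are fixed algebraic numbers. We can therefore find $\bar\alpha$ and $\vartheta$ by enumeration, testing each candidate with Tarski's decision procedure for the reals [14].

Let $W$ be a common multiple of the denominators of $\bar\alpha$. Replace feature $m$ by $W\bar\alpha_m$ features in the same group. Denote their weights by $\tilde w_{m,l}$, and their sum by $w_m$. Define
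$$
\tilde\Phi(\tilde w)=\Phi(w)+\sum_{m,l}\Big(\tilde w_{m,l}-\frac{w_m}{W\bar\alpha_m}\Big)^2 .
$$
This sum of squares has a unique zero, which is rational and feasible, and $\tilde\Phi(0)=\Phi(0)$. Lemma 2 gives an instance with the same bounds as before.

The added term vanishes exactly when each $w_m$ is split evenly. Thus, for $\beta$ without zero entries, the new $\alpha$-step returns the even splitting of the old one, and the following $\beta$-step is unchanged. Only the first $\beta$-step remains to be checked.

From a start $\tilde\alpha$, that step returns $\beta(\alpha,V)$, where
$$
\alpha_m=\sum_l\tilde\alpha_{m,l},\qquad
V_k=\sum_{m:\,k[m]=k}\ \sum_l\Big(\tilde\alpha_{m,l}-\frac{\alpha_m}{W\bar\alpha_m}\Big)^2\le\|\tilde\alpha\|_\infty .
$$
The uniform start gives $(\alpha,V)=(\bar\alpha,0)$, which is good.

For the random start, let $Y_m$ be the sum of the numbers drawn for the copies of feature $m$. Its mean is $W\bar\alpha_m/2$ and its variance is at most $W/12$. By Chebyshev's inequality and a union bound, with probability at least $1-1/108$,
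$$
|Y_m-W\bar\alpha_m/2|\le3\sqrt{MW}\qquad\text{for all }m .
$$
On this event, $\|\alpha-\bar\alpha\|_\infty=O(W^{-1/2})$ and $\|\tilde\alpha\|_\infty=O(1/W)$, with explicit constants depending only on $M$. So a sufficiently large, computable $W$ makes $(\alpha,V)$ good. ∎

**Corollary 1.** *Fix a rational $\eta\ge0$, and consider rational instances with $K=2$ and full column rank, run from the uniform start.*

*(a) No algorithm approximates $F_\infty$ within $0.4\|y\|^2$ on all instances.*

*(b) No total computable function $B$ of the instance guarantees $F_B-F_\infty\le\|y\|^2/2$, even if the guarantee is required only when $F_\infty=p^\star$.*

*(c) The index $t_0$ of Theorem 1 has no computable upper bound.*

*Proof.* We use the instances of Theorem 4. An approximation as in (a) would distinguish (i) from (ii), and so decide $H$.

A function as in (b) would give $n\in H$ if and only if $F_B\le0.51\|y\|^2$. This inequality can be tested by solving $2B$ rational convex quadratic programs, so $H$ would again be decidable.

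Finally, $F_t-F_\infty\le\varrho^{\,t-t_0}\|y\|^2$ for $t\ge t_0$, and $\varrho$ is computable. A computable bound on $t_0$ would thus contradict (b). ∎

## 5 Conclusions

For regularized or full-rank problems, the guarantee of [1] for PartLS-alt can be strengthened to eventual linear convergence of the loss, the group coefficients and the fitted values. It cannot be strengthened to convergence of the shares, or to a computable bound on the iterations needed to approach the limiting loss. Both failures occur with two groups and unique subproblem solutions, on instances that PartLS-opt solves with four convex problems. For runs with nonzero first coefficients, Theorem 2 shows that two is the smallest number of groups for which the limit is undecidable.

These are worst-case results in exact arithmetic. The data are tuned so that a poor partial optimum is degenerate, and the simulation uses distances from it far below machine precision. We make no claim about floating-point runs or typical data. We leave open whether a small random perturbation of the labels yields useful iteration bounds, and whether undecidability persists when there are many groups of two features each.
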